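# Representing properly Pareto optimal solutions of many-objective optimization problems by subexponentially many points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiobjective optimization, the number of points needed to represent the Pareto front can grow exponentially with the number $m$ of objectives. Wu and Yang proposed to relieve the decision maker by computing only the $\epsilon$-properly Pareto optimal solutions. We determine how many points are then needed, up to a logarithmic factor in the exponent. For a fixed normalization of the objectives, the number can still be exponential. Suppose instead that each objective is multiplied by an independent random factor close to one. Then, for every problem with a compact image, $\exp(\tilde O(m^{2/3}))$ points suffice with high probability in the Euclidean Hausdorff distance, and $\exp(\tilde O(m^{1/2}))$ points suffice in the maximum norm. Both exponents are optimal, and so is the dependence on $\epsilon$, on the accuracy and on the size of the perturbation. We give a branch and bound algorithm that covers the front in the maximum norm by solving $\exp(\tilde O(m^{1/2}))$ scalar subproblems. We also bound the number of points needed for a given relative error, without any rescaling.

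## 1 Introduction

Decisions in engineering and planning are often judged by many conflicting criteria. A multiobjective optimization problem (MOP) of this kind has a whole front of Pareto optimal objective vectors. An a posteriori method presents finitely many of them to the decision maker. Their number limits both the speed of the method and the usefulness of its output.

The general bounds on this number are exponential in the number $m$ of objectives. This is so for the exact front of a discrete problem [1] and for approximate Pareto sets [17], also in the convex case [6]. Smoothed analysis does not change the picture. For binary problems with $n$ variables and $m-1$ randomly perturbed linear objectives, the bounds of Moitra and O'Donnell [14] and of Brunsch and Röglin [4] are of order $n^{2(m-1)}$.

To escape this growth, Wu and Yang [20] proposed a branch and bound algorithm that keeps only the $\epsilon$-properly Pareto optimal solutions of Wierzbicki [19], whose trade-offs are bounded. They later extended it to other ordering cones [21]. Their motivation is that far fewer candidates should remain when $m$ is large, and their experiments with up to five objectives support this. However, they prove no bound on the number of candidates. Covers with respect to general cones are studied in [18], but we know of no earlier bound for the $\epsilon$-proper front of a general MOP that is subexponential in $m$.

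We note that $\epsilon$-proper optimality, unlike Pareto optimality, depends on the units of the objectives. In [20] the units come from estimates of the ideal and nadir points, so they are somewhat arbitrary. It is therefore natural to ask what happens for most choices of units. Random weights are known to make the optimum of a weighted sum unique [12, 16]. Chatterjee and Ray [5] bound the metric entropy of near-optimal solutions in specific random models. Borst et al. [3], following Dey et al. [7], bound search trees of random binary programs by an exponential of a square root. These results concern a single objective, and near-optimality alone cannot give our Euclidean bound (see Remark 1).

In this paper, we multiply the normalized objectives by independent factors drawn uniformly from $[1,1+\sigma]$. Let $\eta$ be the required Hausdorff accuracy and put $K=1/(\epsilon\sigma\eta)$. Our main result, Theorem 1, says that with high probability the $\epsilon$-proper front has a representation by $N$ points, where

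$$\log N=\begin{cases}O\big((mK)^{2/3}(\log m)^{1/3}\big)&\text{in the Euclidean norm},\\[2pt] O\big((mK\log m)^{1/2}\big)&\text{in the maximum norm}.\end{cases}$$

The results have the following features:

- The constants are absolute. No convexity or smoothness is assumed, and the number of variables plays no role.
- Both bounds are attained up to the logarithmic factor, until the number of points becomes exponential in $m$ (Theorem 4).
- A branch and bound algorithm covers the front in the maximum norm with subexponentially many scalar subproblems (Theorem 3).
- For relative error no rescaling is needed. The number of candidates is then polynomial in $m$, and it is independent of $m$ if each decision maker uses boundedly many weighted sums (Theorem 2).

Section 2 fixes the notation, and Section 3 proves the upper bounds. Section 4 presents the algorithm. Section 5 contains the examples that give the lower bounds.

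## 2 Basics of multiobjective optimization

We consider

$$\min_{x\in\Omega}\ F(x)=(f_1(x),\dots,f_m(x))^T,\qquad m\ge2. \tag{2.1}$$

Our only assumption is that $Y=F(\Omega)$ is a nonempty compact subset of $[0,1]^m$. After normalization by the ideal and nadir points, any problem with a compact image takes this form once some dominated points are removed.

We write $\mathbf 1$ for the all-ones vector, $\leqq$ for the componentwise order and $c\circ y$ for the componentwise product. The set $B(u,r)$ is the closed cube $\{y:\|y-u\|_\infty\le r\}$. Logarithms are natural. For $0<\epsilon<1$, let

$$\mathcal T_\epsilon y=(1-\epsilon)y+\epsilon\Big(\sum_iy_i\Big)\mathbf 1 .$$

**Definition 1** [19, 20]. Let $c$ be a vector of positive scaling factors. The *$\epsilon$-proper front* $P_\epsilon(c)$ is the set of $y\in Y$ for which no $y'\in Y\setminus\{y\}$ satisfies $\mathcal T_\epsilon(c\circ y')\leqq\mathcal T_\epsilon(c\circ y)$.

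Thus $P_\epsilon(c)$ is the image under $F$ of the $\epsilon$-properly Pareto optimal solutions for the objectives $c_if_i$. A *random scaling* is a vector $c$ uniformly distributed on $[1,1+\sigma]^m$, where $0<\sigma\le1$. It leaves the Pareto set unchanged and alters each trade-off by a factor of at most $1+\sigma$. It may change which solutions are $\epsilon$-proper. A statement holds with probability at least $\pi$ if it holds on a measurable event of probability at least $\pi$.

For $0<\eta\le1$ and $2\le p\le\infty$, let $M_p(A,\eta)$ be the largest number of points of $A$ whose pairwise $\ell_p$-distances exceed $\eta$. A largest such family is within Hausdorff distance $\eta$ of $A$. Conversely, a set within Hausdorff distance $\eta/2$ of $A$ has at least $M_p(A,\eta)$ points. Throughout,

$$K=\frac1{\epsilon\sigma\eta},\qquad \kappa=\frac2\epsilon,\qquad L=\log(17m),\qquad \theta=\frac1{2-1/p}\in\Big[\frac12,\frac23\Big].$$

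Note that $L\le2m$.

## 3 The number of candidate solutions

### 3.1 Ekeland points

We begin with a necessary condition and a sufficient condition for $\epsilon$-proper optimality. In both, $c\in[1,2]^m$.

**Lemma 1.** *If $y\in P_\epsilon(c)$ and $y'\in Y\setminus\{y\}$, then $c\cdot y<c\cdot y'+\kappa\|y-y'\|_\infty$.*

*Proof.* For some $i$ we have $(1-\epsilon)c_i(y'_i-y_i)+\epsilon\,c\cdot(y'-y)>0$. Divide by $\epsilon$ and use $c_i\le2$. ∎

**Lemma 2.** *Let $w\geqq0$ and $\|w\|_1<(1-\epsilon)/\epsilon$. Every minimizer $y$ of $\sum_i(1+w_i)c_iy_i$ on $Y$ lies in $P_\epsilon(c)$.*

*Proof.* Suppose that $y'\in Y$, $d=c\circ(y'-y)\ne0$ and $\mathcal T_\epsilon d\leqq0$. Put $D=\sum_id_i$, so that $d_i\le-\epsilon D/(1-\epsilon)$ for all $i$. If $D\ge0$, this forces $d=0$. Hence $D<0$, and

$$\sum_i(1+w_i)d_i\le D\Big(1-\frac{\epsilon\|w\|_1}{1-\epsilon}\Big)<0 .$$

This contradicts the minimality of $y$. ∎

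For $\lambda\ge1$ and any $c\in\mathbb R^m$, define

$$E_\lambda(c)=\{y\in Y:\ c\cdot y\le c\cdot y'+\lambda\|y-y'\|_\infty\ \text{ for all }y'\in Y\}.$$

These are the points that appear in Ekeland's variational principle [8]. The set $E_\lambda(c)$ is nonempty and has a closed graph in $c$. By Lemma 1, $P_\epsilon(c)\subseteq E_\kappa(c)$.

The next lemma is the key step. Let $z$ be a noisy copy of a point $y\in E_\lambda(c)$. From the single vector $b=c-tz$, without knowing $c$ or $z$, one can build a short list that contains a point almost as close to $z$ as $y$ is.

**Lemma 3.** *Let $\lambda\ge1$, $t>0$ and $0<a\le1$. Let $J\ge0$ be the smallest integer with $2^{-J}<8a$. For every $b\in\mathbb R^m$ there is a finite set $\mathcal L(b)\subset\mathbb R^m$ with*

$$\log|\mathcal L(b)|\le\Big(2J+\frac{16\lambda}{ta}\Big)L$$

*that has the following property. Whenever $y\in E_\lambda(b+tz)$ and $\|y-z\|_\infty\le a$, some $z'\in\mathcal L(b)$ satisfies*

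$$\|z'-z\|_2^2\le\|y-z\|_2^2+\frac{32\lambda a}{t}. \tag{3.1}$$

*Proof.* Put $g(y)=b\cdot y+\frac t2\|y\|_2^2$, $r_j=2^{-j}$ and $n_j=\lceil64\lambda/(tr_j)\rceil$. Let $V_j$ be the set of vectors with at most $n_j$ nonzero entries, each an integer multiple of $r_j/4$ of modulus at most $2r_j$. Then $|V_j|\le(16m+1)^{n_j}\le e^{Ln_j}$.

We define sets $G_0,\dots,G_J$, starting from $G_0=\{0\}$. For each $u\in G_j$ with $Y\cap B(u,r_j)\ne\emptyset$, fix a minimizer $\hat u$ of $g$ on this intersection. For $j<J$, let $G_{j+1}$ consist of all the points $\hat u+v$ with $v\in V_j$. Let $\mathcal L(b)$ be the union of $G_1,\dots,G_J$ and the minimizers chosen at level $J$.

We have $|\mathcal L(b)|\le(J+1)\prod_{j<J}|V_j|$. If $J\ge1$, then $r_{J-1}\ge8a$, so $\sum_{j<J}n_j\le J+16\lambda/(ta)$. This gives the size bound.

Now let $y$ and $z$ be as stated, and put $c=b+tz$. For every $y'$,

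$$g(y')=c\cdot y'+\tfrac t2\|y'-z\|_2^2-\tfrac t2\|z\|_2^2 .$$

Suppose that $y\in B(u,r_j)$ for some $u\in G_j$. This is true for $j=0$. Write $r=r_j$. Since $g(\hat u)\le g(y)$, $y\in E_\lambda(c)$ and $\|y-\hat u\|_\infty\le2r$, we get

$$\|\hat u-z\|_2^2-\|y-z\|_2^2\le\frac2t\,c\cdot(y-\hat u)\le\frac{4\lambda r}t. \tag{3.2}$$

If $j=J$, then $r<8a$, and $z'=\hat u$ satisfies (3.1).

Let $j<J$, so that $a\le r/8$. Put $I=\{i:|y_i-\hat u_i|>r/2\}$. For $i\in I$, let $v_i$ be a multiple of $r/4$ nearest to $y_i-\hat u_i$. Then $|v_i|\le2r$ and

$$|\hat u_i+v_i-y_i|\le r/8,\qquad|\hat u_i+v_i-z_i|\le r/4,\qquad|\hat u_i-z_i|\ge3r/8 .$$

So correcting coordinate $i$ of $\hat u$ by $v_i$ lowers the squared distance to $z$ by at least $5r^2/64$. There are two cases.

If $|I|\ge n_j$, correct exactly $n_j$ of these coordinates. The squared distance falls by at least $5\lambda r/t$. By (3.2), the resulting point of $G_{j+1}$ satisfies (3.1).

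If $|I|<n_j$, correct all of them. The resulting point $u'\in G_{j+1}$ has $y\in B(u',r_{j+1})$, and we repeat the argument at level $j+1$. ∎

### 3.2 The main estimate

Fix $\lambda\ge1$ and $0<a\le1$. Let $\varphi$ be the density of the centered Gaussian vector in $\mathbb R^m$ with covariance $s^2I$, where $s^2=a^2/(2L)$. Let $\varphi_a$ equal $\varphi$ on $B(0,a)$ and vanish elsewhere. Then $\int\varphi_a\ge1-2me^{-L}=15/17$. We measure the size of $E_\lambda(c)$ by

$$W(c)=\int_{\mathbb R^m}\Phi(c,z)\,dz,\qquad \Phi(c,z)=\max_{y\in E_\lambda(c)}\varphi_a(z-y).$$

The function $\Phi$ is upper semicontinuous, and hence measurable. The quantity $W$ is a truncated form of the Wills functional, or Shtarkov integral, whose relation to metric entropy is studied in [15].

**Lemma 4.** *For a random scaling $c$,*

$$\mathbb E\,W(c)\le\exp\Big(27\sqrt{\frac{m\lambda L}{\sigma a}}\Big).$$

*Proof.* Fix $t>0$. In the integral of $\Phi$ over $c\in[1,1+\sigma]^m$ and $z\in\mathbb R^m$, substitute $b=c-tz$. The integrand vanishes unless $z\in[-1,2]^m$. Hence $b$ may be restricted to $C=[1-2t,1+\sigma+t]^m$, and

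$$\mathbb E\,W(c)\le\sigma^{-m}\int_C\int_{\mathbb R^m}\Phi(b+tz,z)\,dz\,db .$$

Fix $b$. Since $2s^2=a^2/L$, Lemma 3 gives

$$\Phi(b+tz,z)\le e^{32\lambda L/(ta)}\sum_{z'\in\mathcal L(b)}\varphi(z-z')\qquad\text{for all }z.$$

So the inner integral is at most $|\mathcal L(b)|\,e^{32\lambda L/(ta)}$. As $C$ has volume $(\sigma+3t)^m$,

$$\log\mathbb E\,W(c)\le\frac{3tm}\sigma+\frac{48\lambda L}{ta}+2JL .$$

Put $X=\sqrt{m\lambda L/(\sigma a)}$ and $t=4\sigma X/m$. The first two terms are then $12X$ each. If $J\ge1$, then $1/a\ge2^{J+2}\ge J^2$. With $L\le2m$ this gives $2JL\le2\sqrt{2mL/a}\le3X$. ∎

A large separated subset of $E_\lambda(c)$ forces $W(c)$ to be large. This gives the following tail bound.

**Proposition 1.** *Let $\lambda\ge1$, $2\le p\le\infty$ and $H\ge324\,\big(m\lambda/(\sigma\eta)\big)^\theta L^{1-\theta}$. For a random scaling $c$, we have $M_p(E_\lambda(c),\eta)<e^H$ with probability at least $1-8e^{-H/2}$.*

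*Proof.* The assumption implies $H\ge L$, so we may take $a=\frac\eta2(L/H)^{1/p}$. Since $5832^{2/3}=324$, it also implies

$$H^{2-1/p}\ge5832\,\frac{m\lambda}{\sigma\eta}\,L^{1-1/p}.$$

This is the inequality $27\sqrt{m\lambda L/(\sigma a)}\le H/2$. By Lemma 4, $\mathbb E\,W(c)\le e^{H/2}$.

Suppose that $M_p(E_\lambda(c),\eta)\ge e^H$. Choose $N=\lceil e^H/4\rceil$ points $y^1,\dots,y^N\in E_\lambda(c)$ with pairwise $\ell_p$-distances above $\eta$. The sets

$$A_i=\{z:\varphi_a(z-y^i)>\varphi_a(z-y^j)\text{ for all }j\ne i\}$$

are disjoint. Let $\xi$ have density $\varphi$. Then $\int_{A_i}\varphi_a(z-y^i)\,dz$ is the probability that $\|\xi\|_\infty\le a$ and $y^i+\xi\in A_i$.

Fix $j\ne i$ and put $v=y^j-y^i$. When $\|\xi\|_\infty\le a$, the index $j$ can exclude $y^i+\xi$ from $A_i$ only if $\|v\|_\infty\le2a$ and $\xi\cdot v\ge\|v\|_2^2/2$. For $p=\infty$ the first condition never holds. For $p<\infty$ it gives $\eta^p<(2a)^{p-2}\|v\|_2^2$, and so

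$$\|v\|_2^2>4a^2H/L=8s^2H .$$

The second condition then has probability at most $\exp(-\|v\|_2^2/(8s^2))\le e^{-H}$. Therefore

$$W(c)\ge\sum_i\int_{A_i}\varphi_a(z-y^i)\,dz\ge N\Big(\frac{15}{17}-(N-1)e^{-H}\Big)\ge\frac N2\ge\frac{e^H}8 .$$

By Markov's inequality, $W(c)\ge e^H/8$ has probability at most $8e^{-H/2}$. ∎

We can now state the main result.

**Theorem 1.** *Let problem (2.1) and $2\le p\le\infty$ be given, and let $c$ be a random scaling. Put*

$$H=520\,\Big(\frac m{\epsilon\sigma\eta}\Big)^{\theta}\big(\log 17m\big)^{1-\theta}.$$

*With probability at least $1-8e^{-H/2}$, we have $M_p(P_\epsilon(c),\eta)<e^H$. In that case some set of fewer than $e^H$ points of $P_\epsilon(c)$ is within $\ell_p$ Hausdorff distance $\eta$ of $P_\epsilon(c)$.*

*Proof.* By Lemma 1, $P_\epsilon(c)\subseteq E_\kappa(c)$. Apply Proposition 1 with $\lambda=2/\epsilon$, and use $324\cdot2^{2/3}<520$. ∎

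The parameters may depend on $m$. In the maximum norm, the bound is $e^{o(m)}$ as soon as $\epsilon\sigma\eta\,m/\log m\to\infty$. For discrete objectives the theorem counts the front exactly.

**Corollary 1.** *If all objectives take values in $\{0,1/R,\dots,1\}$, then with probability tending to one as $m\to\infty$,*

$$|P_\epsilon(c)|\le\exp\Big(O\Big(\sqrt{\frac{mR\log m}{\epsilon\sigma}}\Big)\Big).$$

*Proof.* Take $p=\infty$ and $\eta=1/(2R)$. ∎

### 3.3 Relative error without rescaling

For a weaker notion of approximation, the scaling can be kept fixed. Let $\Delta$ be the set of probability vectors in $\mathbb R^m$. We call the weights $(1-\epsilon)\mu+\epsilon\mathbf 1$ with $\mu\in\Delta$ *admissible*. They form the convex hull of the rows of $\mathcal T_\epsilon$.

**Definition 2.** Let $q\ge1$ be an integer and let $\delta>0$. A set $S\subseteq Y$ is a *$(q,\delta)$-menu* if, for every $y\in Y$ and all admissible $w^1,\dots,w^q$, some $u\in S$ satisfies $w^l\cdot u\le(1+\delta)\,w^l\cdot y$ for $l=1,\dots,q$.

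One menu serves, within the factor $1+\delta$, every decision maker who minimizes a nondecreasing, positively homogeneous function of $q$ admissible weighted sums. For $q=m$, a menu is an approximate Pareto set of $\mathcal T_\epsilon F$ in the sense of [17].

The next proof uses disjoint events, as in the probabilistic proof of Bollobás's two-families theorem [2]. It also uses the memoryless exponential perturbation of Kalai and Vempala [11].

**Theorem 2.** *Let $\tau=\epsilon\delta/(1-\epsilon)$. Every problem (2.1) has a $(q,\delta)$-menu $S\subseteq P_\epsilon(\mathbf 1)$ with*

$$|S|\le\big(e^2(1+q\tau)\big)^{1/\tau}.$$

*Proof.* If $0\in Y$, take $S=\{0\}$. Otherwise write $\bar y=y/\|y\|_1$. Suppose that $u^1,\dots,u^{j-1}$ have been chosen. Call $y\in Y$ *pending at step $j$* if there are $\mu^1,\dots,\mu^q\in\Delta$ with

$$\max_l\ \mu^l\cdot(\bar u^i-\bar y)\ge\tau\qquad\text{for every }i<j .$$

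The sets of pending points are compact and decrease with $j$. If no point is pending, stop. Otherwise let $u^j$ be a pending point of least $\ell_1$-norm, with witnesses $\mu^{j,1},\dots,\mu^{j,q}$.

The sets

$$Z_j=\{z\geqq\bar u^j:\ \mu^{j,l}\cdot(z-\bar u^j)<\tau\text{ for all }l\}$$

are disjoint. Indeed, if $i<j$ and $z\geqq\bar u^i$, then $\mu^{j,l}\cdot(z-\bar u^j)\ge\tau$ for some $l$.

Let $t=1+\log(1+q\tau)$ and $z=(\tau/t)\zeta$, where $\zeta$ has independent exponential coordinates of mean one. Then $\Pr[z\geqq\bar u^j]=e^{-t/\tau}$. Conditionally on this event, $z-\bar u^j$ has the law of $z$. For $\mu\in\Delta$, Jensen's inequality gives

$$\Pr[\mu\cdot\zeta\ge t]\le\mathbb E(\mu\cdot\zeta-t+1)_+\le\mathbb E(\zeta_1-t+1)_+=\frac1{1+q\tau}.$$

Harris's inequality [10] states that decreasing events of independent variables are positively correlated. Hence

$$\Pr[z\in Z_j]\ge e^{-t/\tau}\Big(1+\frac1{q\tau}\Big)^{-q}\ge e^{-(t+1)/\tau}.$$

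So at most $e^{(t+1)/\tau}$ points are chosen, which is the stated bound.

Now take $y\in Y$ and admissible weights $w^l=(1-\epsilon)\mu^l+\epsilon\mathbf 1$. Let $j$ be the last step at which $y$ is pending. Then $\|u^i\|_1\le\|y\|_1$ for all $i\le j$. Moreover, some $i\le j$ has $\mu^l\cdot(\bar u^i-\bar y)<\tau$ for all $l$. Since $w^l\cdot\bar y\ge\epsilon$,

$$w^l\cdot\bar u^i\le w^l\cdot\bar y+\epsilon\delta\le(1+\delta)\,w^l\cdot\bar y .$$

Multiplying by the norms shows that the chosen points form a menu.

Finally, replace each $u^i$ by a point of least $\ell_1$-norm in $\{y\in Y:\mathcal T_\epsilon y\leqq\mathcal T_\epsilon u^i\}$. No admissible weighted sum increases. The new point is $\epsilon$-proper, because a point dominating it would have a smaller coordinate sum, as in the proof of Lemma 2. ∎

## 4 Proposed branch and bound algorithm

We return to absolute error in the maximum norm. The algorithm branches on boxes in the objective space. A *scalar subproblem* is a feasibility or minimization problem over $x\in\Omega$ whose objective and $O(m)$ added constraints are linear in $F(x)$ and at most one auxiliary variable. We assume that these subproblems are solved exactly, and we count them. For a linear MOP they are linear programs.

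### 4.1 The discarding test and the branching rule

Fix $c\in[1,2]^m$. Put $h(y)=c\cdot y$ and $\ell_j=\min_Yh+j\kappa\eta$. By Lemma 1, the slabs

$$Y_j=\{y\in Y:\ell_j\le h(y)\le\ell_{j+1}\},\qquad j=0,\dots,\lceil1/\eta\rceil-1,$$

cover $P_\epsilon(c)$. Stage $j$ of the algorithm explores $Y_j$. The algorithm keeps a finite set $\mathcal U\subseteq Y$ of incumbents. In stage $j$, an incumbent $u$ has the radius

$$\rho_j(u)=\max\{\eta,\ (\ell_j-h(u))/\kappa\}.$$

**Discarding test.** *In stage $j$, a box $Q$ is discarded if $Q\cap Y_j=\emptyset$, or if $Q\subseteq B(u,\rho_j(u))$ for some $u\in\mathcal U$.*

The test needs one scalar subproblem. It removes only those $\epsilon$-proper points that are already represented.

**Lemma 5.** *If $u\in Y$ and $y\in P_\epsilon(c)\cap Y_j\cap B(u,\rho_j(u))$, then $\|y-u\|_\infty\le\eta$.*

*Proof.* This is clear if $\rho_j(u)=\eta$. Otherwise $h(y)\ge\ell_j\ge h(u)+\kappa\|y-u\|_\infty$, and Lemma 1 gives $y=u$. ∎

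Bisecting every coordinate would create $2^m$ boxes. We branch around a median instead, in the spirit of the halving algorithm [13].

Call $B(u,\rho_j(u)/5)$ the *core* of $u$. Let $\mathcal U_Q$ be the set of incumbents whose cores meet $Q$, and suppose that it is nonempty. Let $\mathcal U'$ consist of the $\lceil|\mathcal U_Q|/2\rceil$ members of $\mathcal U_Q$ with the smallest cores. Let $r$ be the largest core radius in $\mathcal U'$, and let $\nu$ be a coordinatewise median of $\mathcal U'$. The *children* of $Q$ are the $2m+1$ boxes

$$Q\cap B(\nu,2r),\qquad Q\cap\{y_i\ge\nu_i+2r\},\qquad Q\cap\{y_i\le\nu_i-2r\}\qquad(i=1,\dots,m).$$

They cover $Q$.

**Lemma 6.** *Every child $Q'$ of $Q$ that is not discarded satisfies $|\mathcal U_{Q'}|\le\frac34|\mathcal U_Q|$.*

*Proof.* At least half of the points $u\in\mathcal U'$ have $u_i\le\nu_i$, and their cores miss $\{y_i\ge\nu_i+2r\}$. This removes at least a quarter of $\mathcal U_Q$. The opposite side is symmetric.

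The central child has diameter at most $4r$. If it meets a core $B(u,r')$ with $r'\ge r$, then it lies in $B(u,5r')$ and is discarded. Otherwise it misses all cores of radius at least $r$, and these belong to at least half of $\mathcal U_Q$. ∎

### 4.2 The complete algorithm

Algorithm 1 either finds a point of $Y_j$ outside all cores or covers $[0,1]^m$ by discarded boxes.

> **Algorithm 1:** `Search`$(j,\mathcal U)$
>
> 1. Set $\mathcal B\leftarrow\{[0,1]^m\}$.
> 2. While $\mathcal B\ne\emptyset$, remove a box $Q$ from $\mathcal B$ and apply the discarding test. If $Q$ is not discarded:
>    - if $\mathcal U_Q=\emptyset$, return a point of $Q\cap Y_j$;
>    - otherwise, add the children of $Q$ to $\mathcal B$.
> 3. Return "none".

Algorithm 2 moves each point found to an Ekeland point before storing it. This step is what allows Proposition 1 to bound the work.

> **Algorithm 2:** Covering the $\epsilon$-proper front
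>
> **Input:** problem (2.1), $\epsilon$, $\sigma$, $\eta$. **Output:** $\mathcal U$ and the corresponding solutions.
>
> 1. Draw a random scaling $c$, compute $\min_Yh$, and set $\mathcal U\leftarrow\emptyset$.
> 2. For $j=0,\dots,\lceil1/\eta\rceil-1$: while `Search`$(j,\mathcal U)$ returns a point $y$, add to $\mathcal U$ a minimizer of $h(y')+20\kappa\|y'-y\|_\infty$ over $y'\in Y$.
> 3. Delete each $u\in\mathcal U$ for which some $y'\in Y$ satisfies $\mathcal T_\epsilon(c\circ y')\leqq\mathcal T_\epsilon(c\circ u)-4\eta\mathbf 1$.

### 4.3 Convergence and complexity results

We first show that the incumbents are well separated.

**Lemma 7.** *All incumbents lie in $E_{20\kappa}(c)$, and their pairwise $\ell_\infty$-distances exceed $\eta/20$. An incumbent $u$ added in stage $j$ has $h(u)\le\ell_{j+1}$.*

*Proof.* Let $u$ be obtained from $y\in Y_j$. Its minimality and the triangle inequality give $u\in E_{20\kappa}(c)$. Comparison with $y$ gives

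$$h(u)+20\kappa\|u-y\|_\infty\le h(y)\le\ell_j+\kappa\eta .$$

Suppose that an earlier incumbent $u'$ has $\|u-u'\|_\infty\le\eta/20$. Since $u'\in E_{20\kappa}(c)$, we have $h(u')\le h(u)+\kappa\eta$. Hence

$$\|y-u'\|_\infty\le\frac{\ell_j-h(u')+2\kappa\eta}{20\kappa}+\frac\eta{20}\le\frac{\rho_j(u')+3\eta}{20}\le\frac{\rho_j(u')}5 .$$

This is impossible, because $y$ lies in no core. ∎

The next theorem gives the accuracy and the cost of the algorithm.

**Theorem 3.** *For every $c\in[1,1+\sigma]^m$, Algorithm 2 terminates, and its output has the following properties.*

*(i) Every $y\in P_\epsilon(c)$ satisfies $\|y-u\|_\infty\le\eta$ for some $u\in\mathcal U$.*

*(ii) Every $u\in\mathcal U$ is feasible, and no feasible point improves all components of $\mathcal T_\epsilon(c\circ u)$ by $4\eta$.*

*Moreover, let $H=10^4\sqrt{mKL}$. With probability at least $1-8e^{-H/2}$, we have $|\mathcal U|<e^H$ and the algorithm solves at most*

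$$\exp\big(O(\sqrt{mK}\,(\log m)^{3/2})\big)$$

*scalar subproblems.*

*Proof.* By Lemma 7, at most $N=M_\infty(E_{20\kappa}(c),\eta/20)$ incumbents are ever added. So `Search` is called at most $N+\lceil1/\eta\rceil$ times.

By Lemma 6, a box that is branched at depth $d$ has $1\le|\mathcal U_Q|\le(3/4)^dN$. Thus $d\le4\log N$, and one call treats at most $(2m+1)^{2+4\log N}$ boxes. The total number of subproblems is at most

$$1+2N+\big(N+\lceil1/\eta\rceil\big)(2m+1)^{2+4\log N}.$$

This proves termination. Apply Proposition 1 with $p=\infty$, $\lambda=40/\epsilon$ and accuracy $\eta/20$. Since $324\sqrt{800}<10^4$, we have $N<e^H$ with the stated probability. As $1/\eta\le K$, the complexity bound follows.

Property (ii) is enforced by line 3. For (i), let $y\in P_\epsilon(c)\cap Y_j$. In the last call of stage $j$, the point $y$ lies in a discarded box. By Lemmas 5 and 7, some incumbent $u$ has $\|y-u\|_\infty\le\eta$ and $h(u)\le h(y)+\kappa\eta$. Every component of $\mathcal T_\epsilon(c\circ(u-y))$ is therefore at most $2(1-\epsilon)\eta+2\eta<4\eta$. If line 3 deleted $u$ because of $y'$, then $\mathcal T_\epsilon(c\circ y')$ would be strictly smaller than $\mathcal T_\epsilon(c\circ y)$ in every component. This contradicts $y\in P_\epsilon(c)$. ∎

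## 5 Examples

The examples show that the hypotheses are needed and that the bounds are nearly sharp. We put $d=\lfloor m/2\rfloor$ and set unused objectives to zero.

We use one standard fact. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most the fraction $e^{-k/8}$ of $\{0,1\}^k$. A greedy choice therefore gives a set $\mathcal C_k\subseteq\{0,1\}^k$ of at least $e^{k/8}$ words whose pairwise Hamming distances exceed $k/4$.

**Example 1.** Let $F(x)=(x_1,1-x_1,\dots,x_d,1-x_d)$ on $[0,1]^d$. The sum of the objectives is constant, so Lemma 2 gives $P_\epsilon(\mathbf 1)=Y$ for every $\epsilon$. Also $M_p(Y,\eta)\ge\eta^{-d}$. Thus Theorem 1 fails without the random scaling.

After any scaling in $[1,1+\sigma]^m$, every point remains properly efficient in the sense of Geoffrion [9], with trade-off bound $1+\sigma$. So the theorem also fails for the Pareto front and for Geoffrion's notion of bounded trade-offs.

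**Example 2.** Let $\eta\le1/5$, and let $k$ be an integer with $1\le k\le m/48$. Put

$$R=\Big\lfloor\frac{k^{1/p}}{5\eta}\Big\rfloor\ge\frac{k^{1/p}}{10\eta},\qquad\beta_l=1+\frac{l\sigma}{2R}\quad(l=1,\dots,R).$$

Let $\psi:[0,\frac12]\to[0,1]$ be the convex piecewise linear function with $\psi(0)=1$ and slopes $-\beta_R,\dots,-\beta_1$ on consecutive intervals of length $1/(2R)$. Consider

$$F(x)=(x_1,\psi(x_1),\dots,x_d,\psi(x_d)),\qquad x\in[0,\tfrac12]^d .$$

This is a box-constrained problem with convex Lipschitz objectives.

**Theorem 4.** *Let $\epsilon\le3/4$ and $\eta\le1/5$, and suppose that*

$$k=\big\lfloor\min\{m/48,\ (mK/1000)^\theta\}\big\rfloor\ge1 .$$

*For Example 2 and a random scaling $c$, we have $M_p(P_\epsilon(c),\eta)\ge e^{k/8}$ with probability at least $1-e^{-k/4}$.*

*Proof.* If $\alpha$ differs from all $\beta_l$, the unique minimizer of $\alpha x+\psi(x)$ is

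$$x(\alpha)=\frac{|\{l:\beta_l>\alpha\}|}{2R}.$$

Ties occur below with probability zero. Put $\alpha_i=c_{2i-1}/c_{2i}$ and $\gamma=24k\sigma/(mR)\le\sigma/(2R)$. Call $i$ *critical* if $\beta_l-\gamma<\alpha_i<\beta_l$ for some $l$. These $R$ intervals are disjoint and lie in $[1,1+\sigma/2]$.

With probability $1/4$ we have $c_{2i}\le1+\sigma/4$. Given such a value, $\alpha_i$ has density at least $1/\sigma$ on $[1,1+\sigma/2]$. So the indices are critical independently, each with probability at least $R\gamma/(4\sigma)=6k/m$. Since $d\ge m/3$, the expected number of critical indices is at least $2k$. By Chernoff's bound, there are at least $k$ of them with probability at least $1-e^{-k/4}$.

Fix $k$ critical indices. For a subset $A$ of them, put $w_{2i-1}=\gamma$ for $i\in A$, and let all other entries of $w$ be zero. Then

$$\|w\|_1\le k\gamma\le\frac{240\,k^{1/\theta}\sigma\eta}m\le\frac{0.24}\epsilon<\frac{1-\epsilon}\epsilon .$$

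By Lemma 2, the corresponding minimizer $y^A$ lies in $P_\epsilon(c)$. Its variable $x_i$ equals $x((1+\gamma)\alpha_i)$ for $i\in A$ and $x(\alpha_i)$ otherwise. For a critical index we have $\alpha_i<\beta_l<(1+\gamma)\alpha_i$, so these two values differ by at least $1/(2R)$.

Let $A$ range over the subsets given by $\mathcal C_k$. The resulting points have pairwise $\ell_p$-distances at least

$$\frac{(k/4)^{1/p}}{2R}\ge\frac{k^{1/p}}{4R}>\eta.\qquad∎$$

Hence, for $K\le m^{1-1/p}$, the exponent in Theorem 1 is optimal up to a factor $O(L^{1-\theta})$. A set with property (i) of Theorem 3 has at least $M_\infty(P_\epsilon(c),2\eta)$ points. So the exponent in the cost of Algorithm 2 is also optimal up to logarithmic factors.

**Remark 1.** By Lemma 1, the front lies in the near-optimal set $\{y\in Y:c\cdot y\le\min_{y'\in Y}c\cdot y'+\kappa\}$. This set can be exponentially large in the Euclidean norm.

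To see this, take Example 2 with $p=2$ and $k=\lfloor m/48\rfloor$. As above, there are $k$ critical indices with probability at least $1-e^{-k/4}$. Start from the minimizer of $c\cdot y$, and lower $x_i$ by $1/(2R)$ on any subset of these indices. The weighted sum rises by at most $k\gamma/R\le50\sigma\eta^2\le2\le\kappa$. The subsets given by $\mathcal C_k$ yield $e^{\Omega(m)}$ points with pairwise Euclidean distances above $\eta$. Thus the exponent $2/3$ depends on using the inequality of Lemma 1 at small scales, as Lemma 3 does.

**Example 3.** In the setting of Theorem 2, let $\tau\le1/4$, $k=\lfloor1/(4\tau)\rfloor$ and $m\ge q+2k$. We give two sets $Y$ for which the only $(q,\delta)$-menu is $Y$ itself.

First, let $Y$ consist of the indicator vectors of the $k$-subsets of $\{1,\dots,q+k\}$. Given $y\in Y$, take the $q$ rows of $\mathcal T_\epsilon$ indexed by its zeros in this range. Each has the value $\epsilon k$ at $y$. At any other point of $Y$, one of them has the value $\epsilon k+1-\epsilon>(1+\delta)\epsilon k$. So a menu needs $\binom{q+k}k\ge(1+q/k)^k$ points.

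Second, let $Y=\{(x,\mathbf 1-x):x\in\mathcal C_k\}$. Given $y\in Y$, let $\mu$ be uniform on its $k$ zeros among the first $2k$ coordinates. The corresponding admissible weight has the value $\epsilon k$ at $y$. At any other point its value exceeds $\epsilon k+(1-\epsilon)/4\ge(1+\delta)\epsilon k$. So a menu needs $e^{k/8}$ points.

Together with Theorem 2, this shows that the logarithm of the worst-case menu size is of order $\tau^{-1}\log(2+q\tau)$ in this range.

## 6 Conclusion

Wu and Yang turned to $\epsilon$-properly Pareto optimal solutions in order to reduce the number of candidates when there are many objectives. We have shown that such a reduction holds for every problem, under all but a small fraction of the scalings of its objectives. The logarithm of the worst-case number of candidates falls from order $m$ to order $m^{2/3}$ in the Euclidean norm and $m^{1/2}$ in the maximum norm, up to logarithmic factors. A branch and bound algorithm in the objective space achieves the second rate.

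The constants in Theorems 1 and 3 are large, so these results describe growth in $m$ rather than performance on small instances. Theorem 3 counts scalar subproblems, each of which may be a hard global optimization problem. It remains open whether the factor $(\log m)^{1-\theta}$ in Theorem 1 can be removed, and whether an algorithm of the same kind can attain the Euclidean rate.
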